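# A Square Law for Group Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several agents investigate one countable first-order structure, each from an enumeration of its own. The group succeeds if at least one of them converges to a true answer. For problems with exactly one true answer in each structure we prove a **square law**: $n$ communicating agents can always be replaced by $n^2$ isolated learners, and sometimes by no fewer. For the same problems we show that inclusion between coalition structures is decidable, and we describe it within a factor 10 by sums of squares. If the number of true answers is unbounded, two communicating agents can surpass every finite number of isolated learners.

## 1 Introduction

Agostini and Montagna ask whether learning by interacting agents reduces to learning in isolation [AM01, Sec. 4.1]. Their answers lie at two extremes. When the true answer is unique, coordinating with every truthful partner is equivalent to solitary learning [AM01, Thm. (40)]. Their groups, on the other hand, solve every problem that has a true answer in each world [AM01, Thm. (69)], because the leader supplies the world and knows the answer beforehand.

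We take up the question when Nature supplies the world and no agent knows it. Each agent receives its own data, and the agents may exchange messages. As in team learning, the group succeeds if one of its members does. How many isolated learners does it take to replace such a group?

Classical results suggest that communication is worth nothing. A class of recursive functions identifiable with probability $1/n$ is a union of $n$ identifiable classes [Pit89]. So is a countable class of languages identifiable with lists of $n$ guesses [CPT25]. First-order inquiry behaves differently, because two observers of one structure need not have common names for its elements. For problems with one true answer per world, the worst-case rate of exchange is exactly this:

(1) $n$ agents who talk $=$ $n^2$ agents who do not.

The upper bound holds for arbitrary classes of countable structures. The lower bound already holds for the models of a single sentence.

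Section 2 presents the paradigm, and Section 3 characterizes what $n$ communicating agents can solve. Section 4 proves (1). Section 5 compares all the ways of dividing agents into coalitions. Section 6 shows that a network of $n$ agents has full power just in case it has a leader, and that the rate is $(n-1)^2+1$ if conversation must end. Sections 4 to 6 assume one true answer per world; Section 7 removes that assumption. Earlier work is discussed in Section 8.

### 1.1 A Note on Notation

We write $N$ for the natural numbers, $[k]$ for $\{1,\dots,k\}$, and $e|_t$ for the initial segment of length $t$ of a sequence $e$. Vocabularies and structures are countable, and $MOD(T)$ is the class of countable models of $T$. The variables are $v_0,v_1,\dots$. Claims about computability presuppose an effectively presented language.

We write $\mathcal A\prec_1\mathcal B$ if $\mathcal A$ is a substructure of $\mathcal B$ and every universal formula true of a tuple in $\mathcal A$ remains true of it in $\mathcal B$.

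A **condition** is a countable disjunction of expressions $\exists\bar x\bigwedge\Gamma(\bar x)$, where $\bar x$ is finite and $\Gamma$ is a set of universal formulas. The empty disjunction is false. Conditions are closed under countable disjunction and finite conjunction, and their truth persists upwards along $\prec_1$.

We use Ramsey's theorem in the following form. Given $s,q,h$, there is $M$ such that every $q$-colouring of the subsets of $[M]$ of size at most $s$ admits a set $H$ of size $h$ inside which colour depends only on size.

## 2 The Paradigm

### 2.1 Components

**2.1.1 Worlds and contexts.** A **problem** is a pair $(\mathbf K,\pi)$, where $\mathbf K$ is a class of structures and $\pi$ is a set of sentences, called **answers**. It is a **classification problem** if each $\mathcal S\in\mathbf K$ satisfies exactly one answer, denoted $\theta_{\mathcal S}$. It is **elementary** if $\pi$ is finite and $\mathbf K=MOD(T)$ for some theory $T$. When convenient, we identify answers with their Gödel numbers.

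**2.1.2 Environments.** Let $h$ map the variables onto the domain of $\mathcal S$. An **environment for $\mathcal S$ via $h$** is an infinite sequence listing exactly the literals true in $\mathcal S$ under $h$.

**2.1.3 Agents.** A **network** is a finite directed graph, whose vertices are called **places**. A **group** puts an agent at each place $u$, and Nature gives that agent an environment $e^u$. In round $t$ the agent produces a **guess**, which is a sentence, and a **message**, which is a literal or a blank. Both are total functions of $e^u|_t$ and of the earlier messages from places with an edge to $u$. An agent who receives no messages is a **learner**. Agents need not be computable unless we say so.

An **ancestor** of $u$ is a place from which $u$ is reachable, including $u$ itself. A **leader** is an ancestor of every place.

**2.1.4 Success.**

(2) DEFINITION: A group **solves** $\mathcal S$ just in case for every family $(e^u)$ of environments for $\mathcal S$, via possibly different assignments, some agent's guesses stabilize to an answer true in $\mathcal S$. It solves $(\mathbf K,\pi)$ if it solves every $\mathcal S\in\mathbf K$. A network solves a problem if some group on it does.

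Requiring all agents to succeed would give back solitary learning, since one learner can simulate a group by feeding the same environment to every member.

A **coalition structure** $\lambda=(\lambda_1,\dots,\lambda_q)$ is the disjoint union of complete networks of these sizes. Thus $(n)$ consists of **$n$ communicating agents**, and $(1,\dots,1)$ consists of **isolated learners**. A coalition of size $0$ solves only the empty class.

(3) LEMMA: $\lambda$ solves $(\mathbf K,\pi)$ iff $\mathbf K=\mathbf K_1\cup\dots\cup\mathbf K_q$, where $(\lambda_j)$ solves $(\mathbf K_j,\pi)$ for each $j$.

*Proof:* For the "if" direction, run the groups side by side. Conversely, let $\mathbf K_j$ contain the members of $\mathbf K$ that the $j$th coalition solves alone. If $\mathcal S$ lay in no $\mathbf K_j$, we could choose environments defeating each coalition separately, and together they would defeat the group. ■

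### 2.2 Searching and Locking

We need two standard tools, the second adapted to several environments.

(4) LEMMA: Let $(\psi_i)$ be a countable family of conditions. There is a function on finite sequences of literals which, on every environment for a structure $\mathcal S$ satisfying some $\psi_i$, stabilizes to an index $i$ with $\mathcal S\models\psi_i$. It is computable if the family, its disjuncts and their sets $\Gamma$ are uniformly computably enumerable.

We call this function a **search**.

*Proof:* A candidate consists of an index $i$, a disjunct $\exists\bar x\bigwedge\Gamma$ of $\psi_i$, and a tuple $\bar v$ of variables. A sequence $\sigma$ of length $t$ refutes it if $\sigma$ propositionally implies $\neg\gamma(\bar v,\bar w)$ for some $\forall\bar y\,\gamma$ listed in $\Gamma$ by stage $t$ and some $\bar w$ drawn from the first $t$ variables. On an environment via $h$, a candidate is eventually refuted iff $h(\bar v)$ fails to satisfy $\Gamma$. Output the index of the first unrefuted candidate listed by stage $t$, and a default value if there is none. ■

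(5) DEFINITION: Fix a finite set of places.

- (a) A **record** is a family $\sigma=(\sigma^u)$ of finite sequences of literals, all of one length.
- (b) A **position** in $\mathcal S$ is a record together with finite partial assignments $g^u$ into $\mathcal S$, where $g^u$ is defined on the variables of $\sigma^u$ and satisfies $\sigma^u$. Positions are extended coordinatewise.
- (c) A **continuation** of a position is a family of environments for $\mathcal S$ that extend the $\sigma^u$, via assignments that extend the $g^u$.
- (d) A **test** is a set $Z$ of records. A family of environments **passes** $Z$ if all but finitely many of its initial records lie in $Z$. A position **locks** $Z$ if its own record and the records of all its extensions lie in $Z$.

Lengths can always be equalized by padding with $v_0\doteq v_0$. Every position has a continuation.

(6) LEMMA:

- (a) If $p$ locks $Z$ in $\mathcal S$, then its extensions lock $Z$ and its continuations pass $Z$. Moreover $p$ locks $Z$ in every $\mathcal S'$ with $\mathcal S\prec_1\mathcal S'$.
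- (b) "Some position locks all of $Z_1,\dots,Z_k$" is expressed by a condition.
- (c) If every continuation of $p$ passes some member of a countable family of tests, then some extension of $p$ locks a member of the family.

*Proof:* Fix a record $\sigma$ and domains for the $g^u$, keeping the variables of different places apart. Being a position is a quantifier-free property of the values of $g$. Locking $Z$ means that, for each record $\tau\notin Z$ extending $\sigma$, no extension of $g$ satisfies $\tau$. Each such requirement is a universal formula. This gives (b) and the last sentence of (a). The rest of (a) is immediate.

Suppose the conclusion of (c) fails. List the tests as $Z_0,Z_1,\dots$, each infinitely often, and start from $p$. At stage $k$, extend the position so that its record lies outside $Z_k$. Then lengthen it so that, in every coordinate, the first $k$ variables and those of the first $k$ literals are assigned, the first $k$ elements of $\mathcal S$ are values, and the true ones among the first $k$ literals are listed. The union is a continuation of $p$ that passes no test. ■

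A record of length $t$ determines a group's behaviour up to round $t$. We say that a position **locks agent $u$ on $\theta$** if it locks the set of records on which the last guess of $u$ is $\theta$. No position locks one agent on two sentences.

## 3 What Communicating Agents Can Solve

### 3.1 Ladders

The next definition records which sets of answers can be locked at the same time.

(7) DEFINITION: A **ladder of height $n$** for $(\mathbf K,\pi)$ is a family of conditions $\varphi_F$, for finite $F\subseteq\pi$, such that for all $\mathcal S\in\mathbf K$:

- (a) $\mathcal S\models\varphi_\emptyset$;
- (b) if $|F|>n$, then $\mathcal S\not\models\varphi_F$;
- (c) if $\mathcal S\models\varphi_F$, then $\mathcal S\models\varphi_{F\cup\{\theta\}}$ for some answer $\theta$ true in $\mathcal S$.

Only the empty class has a ladder of height $0$.

(8) THEOREM: For any problem and any $n\ge1$, the following are equivalent.

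- (a) Some network with $n$ places solves the problem.
- (b) The problem has a ladder of height $n$.
- (c) Every network with $n$ places and a leader solves the problem.

In particular, these hold iff $n$ communicating agents solve it.

*Proof:* Assume (a). Let $\varphi_F$ say that there is a position which, for each $\theta\in F$, locks some agent on $\theta$. This is a condition by (6)(b). The empty position gives (7)(a), counting agents gives (7)(b), and (6)(c) gives (7)(c).

Assume (b). The leader's environment is relayed along a spanning tree, so that everyone receives it with a delay. From the segment received, compute $F_0=\emptyset$ and $F_j=F_{j-1}\cup\{\theta_j\}$ for $j\le n$. Here $\theta_j$ is the current result of a search among the conditions $\varphi_{F_{j-1}\cup\{\theta\}}$ with $\theta\in\pi-F_{j-1}$. The $j$th agent guesses $\theta_j$.

Suppose that $F_{j-1}$ has stabilized, that $\varphi_{F_{j-1}}$ holds, and that $F_{j-1}$ contains no true answer. Then the next search succeeds by (7)(c). By (7)(b) and (7)(c), a true answer is reached within $n$ steps. So (c) holds, and (c) plainly implies (a). ■

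A **probabilistic learner** is a family of learners indexed by a probability space, such that the guess on each finite sequence is measurable. It solves a problem **with probability $\rho$** if, on every environment for every $\mathcal S\in\mathbf K$, it stabilizes to a true answer with probability at least $\rho$.

(9) PROPOSITION: Let $0<\rho\le1$ and $n=\lfloor1/\rho\rfloor$. A classification problem is solvable with probability $\rho$ iff it has a ladder of height $n$.

*Proof:* Given a ladder, simulate the $n$ agents of Theorem (8) on one environment and follow one of them at random.

Conversely, choose $\rho'$ with $1/(n+1)<\rho'<\rho$ and work with a single place. Let $Z_{\theta,k}$ consist of the sequences $\sigma$ of length at least $k$ such that, with probability at least $\rho'$, the learner guesses $\theta$ on all initial segments of $\sigma$ of length at least $k$. Every environment for $\mathcal S$ passes some $Z_{\theta_{\mathcal S},k}$. An environment passing $Z_{\theta,k}$ gives probability at least $\rho'$ to stabilizing on $\theta$, so it passes such tests for at most $n$ answers. Let $\varphi_F$ say that some position locks, for each $\theta\in F$, one of the tests $Z_{\theta,k}$. By Lemma (6) this is a ladder of height $n$. ■

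### 3.2 Elementary Problems

The next theorem extends the $\exists\forall$ criterion of Martin and Osherson, quoted as Theorem (17) in [AM01], from one agent to $n$.

(10) THEOREM: For an elementary classification problem $(MOD(T),\pi)$ and $n\ge1$, the following are equivalent.

- (a) $n$ communicating agents solve it.
- (b) No chain $\mathcal S_0\prec_1\dots\prec_1\mathcal S_n$ of models of $T$ has $n+1$ different answers.
- (c) It has a ladder of height $n$ consisting of first-order $\exists\forall$-sentences.
- (d) $n$ computable communicating agents solve it.

*Proof:* Assume (a) and take a ladder. Along a chain as in (b), persistence and (7)(c) show inductively that $\mathcal S_j\models\varphi_F$ for $F=\{\theta_{\mathcal S_0},\dots,\theta_{\mathcal S_j}\}$. So (b) follows from (7)(b). Under (c), the searches in the proof of Theorem (8) are computable, so (c) implies (d). Clearly (d) implies (a).

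Assume (b). For $F\subseteq\pi$ of size $k$, let $\mathbf C_F$ contain the models $\mathcal S$ of $T$ for which there are models $\mathcal S_1\prec_1\dots\prec_1\mathcal S_k\prec_1\mathcal S$ of $T$ with $F=\{\theta_{\mathcal S_1},\dots,\theta_{\mathcal S_k}\}$. Naming the $\mathcal S_i$ by new predicates shows that $\mathbf C_F$ consists of the reducts of the models of a first-order theory $T_F$. We claim:

(11) If a sentence $\chi$ holds throughout $\mathbf C_F$, then some $\exists\forall$-sentence holds throughout $\mathbf C_F$ and implies $\chi$ in $T$.

By compactness it suffices to prove $\chi$ in every model $\mathcal B$ of $T$ that satisfies all $\exists\forall$-sentences true throughout $\mathbf C_F$. The $\forall\exists$-sentences true in such a $\mathcal B$ are consistent with $T_F$, so they hold in some $\mathcal A\in\mathbf C_F$. Every $\exists\forall$-sentence true in $\mathcal A$ is then true in $\mathcal B$. Hence the universal sentences true in $\mathcal A$, with constants for its elements, are consistent with the theory of $\mathcal B$. This yields $\mathcal B'\equiv\mathcal B$ with $\mathcal A\prec_1\mathcal B'$. Since $\mathcal B'\in\mathbf C_F$, claim (11) follows.

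Now choose $\exists\forall$-sentences $\varphi_F$ true throughout $\mathbf C_F$, by downward induction on $|F|$. If $|F|>n$, then $\mathbf C_F$ is empty and we take a contradiction. Otherwise apply (11) to
$$\bigwedge_{\theta\in\pi-F}\big(\theta\to\varphi_{F\cup\{\theta\}}\big).$$
This sentence holds throughout $\mathbf C_F$, because a member of $\mathbf C_F$ with answer $\theta\notin F$ belongs to $\mathbf C_{F\cup\{\theta\}}$. As $\mathbf C_\emptyset=MOD(T)$, we obtain a ladder. ■

### 3.3 Problems from Orders

All our lower bounds use one construction. A **labelled order** is a finite nonempty partial order $X$ with a label attached to each point. The **label height** $\mathrm{ht}(Y)$ of $Y\subseteq X$ is the largest number of different labels on a chain in $Y$.

(12) DEFINITION: Take a binary predicate $<$ and unary predicates $P_y$ for $y\in X$. For $x\in X$, the structure $\mathcal S_x$ is the disjoint union of mutually incomparable linear orders $P_y$. The part $P_y$ is a copy of the nonnegative rationals if $y\le x$, and of the positive rationals otherwise.

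Let $\chi_y$ say that $P_y$ has a least element, and put $\delta_x=\chi_x\wedge\bigwedge_{y>x}\neg\chi_y$. The **problem of $X$** has the copies of the $\mathcal S_x$ as its worlds. For each label $i$ it has one answer $\theta_i$, the disjunction of the $\delta_x$ with $x$ labelled $i$.

The $\exists\forall$-sentence $\chi_y$ holds in $\mathcal S_x$ iff $y\le x$. So $\delta_x$ singles out $\mathcal S_x$, and we have a classification problem. By Cantor's theorem on dense orders, its worlds are the countable models of a single sentence.

If $x\le y$, then $\mathcal S_x\prec_1\mathcal S_y$ by inclusion. Indeed, in any finite configuration a new least element can be replaced by a small enough positive rational.

(13) LEMMA: For $Y\subseteq X$, the class $\{\mathcal S_x\mid x\in Y\}$ has a ladder of height $m$ iff $\mathrm{ht}(Y)\le m$.

*Proof:* Necessity follows by climbing a chain, as at the start of the proof of Theorem (10). For sufficiency, let $\varphi_\emptyset$ be true. For $F\ne\emptyset$, let $\varphi_F$ be the disjunction of the $\chi_y$ such that $y$ is the top of a chain in $Y$ whose set of answers is $F$. If such a $\chi_y$ holds in $\mathcal S_x$, with $x\in Y$, then $x$ can be appended to the chain. This gives (7)(c). The disjunction is empty when $|F|>m$. ■

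## 4 The Square Law

(14) THEOREM: Let $n\ge1$.

- (a) Every classification problem solved by $n$ communicating agents is solved by $n^2$ isolated learners. If the agents are computable and $\pi$ is decidable, the learners can be taken computable.
- (b) Some elementary classification problem is solved by $n$ computable communicating agents but not by $n^2-1$ isolated learners, computable or not. Its theory is a single sentence with finitely many countable models up to isomorphism.

### 4.1 The Upper Bound

Isolated learners cannot follow the same path up a ladder. They can, however, divide the worlds according to two numbers that do not depend on the environment.

*Proof of Theorem (14)(a):* Take the ladder from the proof of Theorem (8). For $\mathcal S\in\mathbf K$ define

(15)
$$\ell(\mathcal S)=\max_{\mathcal S\models\varphi_F}|\{\theta\in F\mid\theta<\theta_{\mathcal S}\}|,\qquad r(\mathcal S)=\max_{\mathcal S\models\varphi_F}|\{\theta\in F\mid\theta>\theta_{\mathcal S}\}|.$$

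By (7)(c), both maxima are attained by sets containing $\theta_{\mathcal S}$. So both lie in $\{0,\dots,n-1\}$.

Fix $a,b$ in this range. Let $\psi_\theta$ say that $\varphi_F\wedge\varphi_{F'}$ holds for some $F$ and $F'$, both containing $\theta$, where $F$ has at least $a$ members below $\theta$ and $F'$ has at least $b$ members above $\theta$. This is a condition.

Suppose that $\ell(\mathcal S)=a$ and $r(\mathcal S)=b$. Then $\mathcal S\models\psi_{\theta_{\mathcal S}}$. If $\mathcal S\models\psi_\theta$ with $\theta<\theta_{\mathcal S}$, the witness $F$ has at least $a+1$ members below $\theta_{\mathcal S}$, which is impossible. Symmetrically, $\theta>\theta_{\mathcal S}$ is impossible. So a search among the $\psi_\theta$ solves $\mathcal S$, and one learner for each pair $(a,b)$ suffices.

For computable agents the tests used in Theorem (8) are uniformly decidable. If $\pi$ is decidable too, all these searches are computable by Lemma (4). ■

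### 4.2 The Lower Bound

We use an order in which a set of candidate answers first grows and then shrinks.

(16) DEFINITION: Take a node $A^-$ for each $A\subseteq[M]$ with $1\le|A|\le n$, and a node $A^+$ for each $A\subseteq[M]$ with $1\le|A|\le n-1$. Put
$$A^-\le B^-\iff A\subseteq B,\qquad A^+\le B^+\iff A\supseteq B,\qquad A^-\le B^+\iff|A\cup B|\le n.$$
No node $A^+$ lies below a node $B^-$. This is a partial order. The labelled order $D(n,M)$ consists of the pairs $(A^\varepsilon,i)$ with $i\in A$, ordered lexicographically. The label of $(A^\varepsilon,i)$ is $i$.

*Proof of Theorem (14)(b):* The labels on a chain lie in $A\cup B$, where $A^-$ is its highest negative node and $B^+$ is its lowest positive node. (If either is missing, take the empty set.) Hence $D(n,M)$ has label height at most $n$. By Lemma (13) and Theorems (8) and (10), $n$ computable communicating agents solve its problem.

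Suppose that $n^2-1$ isolated learners solve it. By Lemma (3), Theorem (8) and Lemma (13), the points can be coloured with $n^2-1$ colours so that comparable points with different labels get different colours.

The **shape** of $(A^\varepsilon,i)$ is $(\varepsilon,k,j)$, where $k=|A|$ and $i$ is the $j$th smallest member of $A$. The number of shapes is
$$(1+\dots+n)+(1+\dots+(n-1))=n^2.$$
Colour each set $A$ by the list of colours of the points over $A^-$ and $A^+$. For $M$ large in terms of $n$, Ramsey's theorem gives $H=\{h_1<\dots<h_n\}$ such that the colour of a point with $A\subseteq H$ depends only on its shape.

Inside $H$, nodes of opposite signs are comparable, and so are nodes whose sets are nested. We represent any two distinct shapes $(\varepsilon,k,j)$ and $(\varepsilon',k',j')$, with $k\le k'$, by comparable points over sets $A,B\subseteq H$ with different labels.

- If $k<k'$, take any $B$ of size $k'$, and take $A\subset B$ of size $k$ omitting the $j'$th member of $B$.
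- If $k=k'$ and $j\ne j'$, take $A=B$.
- If $k=k'$ and $j=j'$, the signs differ, so $k<n$. Take $A=\{h_1,\dots,h_k\}$ and $B=\{h_2,\dots,h_{k+1}\}$. The labels are $h_j$ and $h_{j+1}$.

So the $n^2$ shapes have pairwise different colours, a contradiction. ■

### 4.3 Comparison with Probability and Identification

Theorem (14) and Proposition (9) give the first-order counterpart of Pitt's theorem.

(17) COROLLARY: Let $0<\rho\le1$. If a classification problem is solvable with probability $\rho$, its worlds can be divided into $\lfloor1/\rho\rfloor^2$ classes, each solved by one learner. For every $\rho$ this number is optimal.

The gap requires that different worlds share an answer. It disappears when the task is to identify the isomorphism type.

(18) PROPOSITION: Suppose that nonisomorphic worlds of a classification problem have different answers. If $n$ communicating agents solve it, so do $n$ isolated learners.

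*Proof:* Keep one structure of each isomorphism type, so that $\mathbf K$ is countable. Call a subset of $\mathbf K$ open if a condition defines it in $\mathbf K$. The minimal nonempty open sets are pairwise disjoint. Choose a member of each, forming $\mathbf K_1$. A search solves $\mathbf K_1$.

Take a ladder of height $n$, and let $\pi'$ be the set of answers of $\mathbf K-\mathbf K_1$. Let $F\subseteq\pi'$ have size $n$. By (7)(b) and (7)(c), every world satisfying $\varphi_F$ has its answer in $F$. So $\varphi_F$ defines a finite open set disjoint from $\mathbf K_1$. Such a set is empty, since otherwise it would contain a minimal nonempty open set. The ladder therefore restricts to one of height $n-1$ for $(\mathbf K-\mathbf K_1,\pi')$, and induction applies. ■

## 5 Comparison of Coalition Structures

We write $\lambda\preceq\mu$ if every classification problem solved by $\lambda$, in any vocabulary, is solved by $\mu$. A **splitting** of $\mu$ for $\lambda$ is a matrix of natural numbers $m_{ij}$ with $\sum_im_{ij}\le\mu_j$ for every $j$. One may think of $m_{ij}$ as the number of agents that coalition $j$ of $\mu$ devotes to the work of coalition $i$ of $\lambda$.

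(19) THEOREM:

- (a) The relation $\preceq$ is decidable.
- (b) If $\lambda\not\preceq\mu$, the problem of some labelled order is solved by $\lambda$ and not by $\mu$.
- (c) If $\lambda\preceq\mu$, some splitting satisfies $\sum_jm_{ij}^2\ge\lambda_i^2$ for every $i$. Conversely, if such a splitting exists, then $\lambda\preceq(10\mu_1,\dots,10\mu_q)$.

The proof takes the next two subsections.

### 5.1 A Universal Problem

We first reduce all classification problems with a ladder of height $n$ to one combinatorial object. Fix $n\ge1$. For a family $\mathcal F$ of finite subsets of $N$, put
$$\mathcal F^\perp=\{G\subseteq N\text{ finite}\mid|F\cup G|\le n\text{ for all }F\in\mathcal F\}.$$
Let $\beta=\sum_{k=0}^nk!\,(n+1)^k$.

(20) LEMMA: Every nonempty family $\mathcal F$ of sets of size at most $n$ has a nonempty subfamily $\mathcal F_0$ with $|\mathcal F_0|\le\beta$ and $\mathcal F_0^\perp=\mathcal F^\perp$.

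*Proof:* Choose members of $\mathcal F$ for as long as possible, each strictly shrinking the $\perp$ of those already chosen. Suppose that more than $\beta$ are chosen. Then more than $k!\,(n+1)^k$ have the same size $k$, for some $k$. By the sunflower lemma [ER60], $n+2$ of these have all their pairwise intersections equal to one set $C$.

Let $F$ be the last of these $n+2$ to be chosen. Take $G$ with $|F\cup G|>n$ that lies in the $\perp$ of all earlier choices. Since $|G|\le n$, it misses $F'-C$ for one of the other $n+1$ sets $F'$. Then
$$|F\cup G|\le|C\cup G|+|F-C|=|F'\cup G|\le n,$$
a contradiction. ■

(21) DEFINITION: A point of $U_n$ is a pair $(\mathcal F,i)$, where $\mathcal F$ is a nonempty family of at most $\beta$ subsets of $N$ of size at most $n$, and $i\in N$ is such that $G\in\mathcal F^\perp$ implies $G\cup\{i\}\in\mathcal F^\perp$. Its label is $i$. We put $(\mathcal F,i)\le(\mathcal F',i')$ iff $\mathcal F'^\perp\subseteq\mathcal F^\perp$.

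This is a preorder, and label height is defined as before. We have $\mathrm{ht}(U_n)\le n$. To see this, take a chain $(\mathcal F_1,i_1)\le\dots\le(\mathcal F_k,i_k)$. Starting from $\emptyset\in\mathcal F_k^\perp$, downward induction gives $\{i_j,\dots,i_k\}\in\mathcal F_j^\perp$, and members of $\mathcal F_1^\perp$ have size at most $n$.

The **support** of $(\mathcal F,i)$ is $\{i\}\cup\bigcup\mathcal F$. It has at most $s=n\beta+1$ members. Two points have the same **type** if an increasing bijection between their supports carries one to the other. There are finitely many types. Every permutation of $N$ induces an automorphism of the preorder $U_n$.

Call a colouring with colours $1,\dots,q$ **good** for $(m_1,\dots,m_q)$ if colour $j$ has label height at most $m_j$ for every $j$.

(22) LEMMA: The following are equivalent, and are decidable uniformly in $n,m_1,\dots,m_q$.

- (a) $(n)\preceq(m_1,\dots,m_q)$.
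- (b) Every finite subset of $U_n$ has a good colouring.
- (c) $U_n$ has a good colouring that depends only on type.

*Proof:* Assume (a). Breaking ties turns a finite nonempty subset of $U_n$ into a labelled order with the same chains. Its problem is solved by $(n)$, hence by $(m_1,\dots,m_q)$. Lemma (3), Theorem (8) and Lemma (13) give a good colouring.

Assume (b). Take a good colouring of the points supported in $[M]$, for large $M$. Ramsey's theorem gives a set $H$ of size $ns$ inside which colour depends only on type. Extend this colouring to $U_n$ by type. A failure of goodness would be witnessed by a chain of at most $n$ points. Their supports have at most $ns$ members in all, so an increasing map copies the chain into $H$. That is impossible, and (c) follows.

Assume (c), and let a classification problem have a ladder of height $n$. The family $\mathcal F(\mathcal S)=\{F\mid\mathcal S\models\varphi_F\}$ is closed under adding $\theta_{\mathcal S}$ to its members, and therefore so is $\mathcal F(\mathcal S)^\perp$. Choose $\mathcal F_0\subseteq\mathcal F(\mathcal S)$ by Lemma (20). Then $x_{\mathcal S}=(\mathcal F_0,\theta_{\mathcal S})$ is a point of $U_n$.

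For $y=(\mathcal F,i)\in U_n$, we have $y\le x_{\mathcal S}$ iff $\mathcal S\models\bigwedge_{F\in\mathcal F'}\varphi_F$ for some finite family $\mathcal F'$ with $\mathcal F'^\perp\subseteq\mathcal F^\perp$. So "$y\le x_{\mathcal S}$" is expressed on $\mathbf K$ by a condition $\chi_y$. With these $\chi_y$, the construction in Lemma (13) gives a ladder of height $m_j$ for the worlds $\mathcal S$ such that $x_{\mathcal S}$ has colour $j$. This proves (a).

Finally, there are finitely many colourings of the types. By the copying argument, each need only be checked on the points supported in $[ns]$. Membership and order in $U_n$ are decidable, since by symmetry only sets $G$ drawn from the supports involved and $n$ further numbers matter. ■

(23) LEMMA: $\lambda\preceq\mu$ iff some splitting satisfies $(\lambda_i)\preceq(m_{i1},\dots,m_{iq})$ for every $i$. If none does, the problem of some labelled order is solved by $\lambda$ and not by $\mu$.

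*Proof:* We may assume that all $\lambda_i\ge1$. Given such a splitting, subdivide the coalitions of $\mu$ and use Lemma (3).

Suppose there is none. By Lemma (22), for each $i$ there is a finite nonempty $X_i\subseteq U_{\lambda_i}$ that has no good colouring for any of the finitely many tuples $(m_j)$ with $m_j\le\mu_j$ for all $j$ and $(\lambda_i)\not\preceq(m_j)$. Break ties, give the $X_i$ disjoint sets of labels, and place $X_i$ entirely below $X_{i'}$ for $i<i'$. The problem of the resulting order $X$ is solved by $\lambda$.

If $\mu$ solved it, then $X=\bigcup_jY_j$ with $\mathrm{ht}(Y_j)\le\mu_j$. Put $m_{ij}=\mathrm{ht}(Y_j\cap X_i)$. Chains in different $X_i$ can be concatenated, so this is a splitting. Each $X_i$ has a good colouring for $(m_{i1},\dots,m_{iq})$. By the choice of $X_i$, we get $(\lambda_i)\preceq(m_{i1},\dots,m_{iq})$ for every $i$, a contradiction. ■

### 5.2 Sums of Squares

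In Section 4 each learner took one cell of the $n\times n$ grid of values of $(\ell,r)$. A coalition can take a whole square.

(24) LEMMA: Let a classification problem have a ladder, and define $\ell,r$ by (15). For $a,b\ge0$ and $m\ge1$, the worlds with $a\le\ell(\mathcal S)<a+m$ and $b\le r(\mathcal S)<b+m$ have a ladder of height $5m$.

*Proof:* Let $w=(\theta_1,\dots,\theta_k)$ be a sequence of distinct answers. For $i\le j$, let $B(i,j)$ be the set of indices $z$ such that $i\le z\le j$ and $\theta_z$ lies between $\theta_i$ and $\theta_j$, inclusive. Call $w$ **thin** if every $B(i,j)$ has at most $m$ members.

A thin sequence has length at most $5m$. For if $\theta_c$ is its largest term and $\theta_d$ its smallest, every index lies in one of
$$B(1,k),\quad B(1,c),\quad B(c,k),\quad B(1,d),\quad B(d,k).$$

Let $\psi_w$ say that for each $i\le k$, the condition $\varphi_F\wedge\varphi_{F'}$ holds for some $F,F'\supseteq\{\theta_i,\dots,\theta_k\}$, where $F$ has at least $a$ members below $\theta_i$ and $F'$ has at least $b$ members above $\theta_i$. For finite $E\subseteq\pi$, let $\psi_E$ be the disjunction of the $\psi_w$ over the thin enumerations $w$ of $E$. These conditions satisfy (7)(a), and (7)(b) with height $5m$.

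For (7)(c), let $\mathcal S$ be in the stated class and satisfy $\psi_w$, with $w$ thin. We may assume that $\theta_{\mathcal S}$ is not in $w$; append it as $\theta_{k+1}$. The condition for the longer sequence holds in $\mathcal S$: add $\theta_{\mathcal S}$ to the old witnesses, and use (15) for the new index.

It remains to see that the longer sequence is thin. If $\theta_i<\theta_{\mathcal S}$, the old witness $F$ for $i$ shows that
$$a+|B(i,k+1)|-1\le\ell(\mathcal S)\le a+m-1.$$
So $|B(i,k+1)|\le m$. If $\theta_i>\theta_{\mathcal S}$, use $F'$ and $r(\mathcal S)$ instead. ■

(25) LEMMA: Finitely many squares with integer sides and total area at least $4n^2$ can be placed so as to cover the $n\times n$ grid.

*Proof:* We may assume that all sides are less than $n$. Take the squares in decreasing order and lay them in rows, closing a row as soon as its length reaches $n$. Every row, including a final unfinished one, has length less than $2n$.

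Let $h_1,\dots,h_k$ be the smallest sides in the closed rows, and let $h_0=n$. Row $j$ has area less than $2nh_{j-1}$. So $4n^2<2n(h_0+\dots+h_k)$, and $h_1+\dots+h_k>n$. Closed row $j$ covers a strip of height $h_j$, and these strips cover the grid. ■

*Proof of Theorem (19):* Parts (a) and (b) follow from Lemmas (22) and (23). By Lemma (23), it suffices to prove (c) for $\lambda=(n)$.

If $(n)\preceq(m_1,\dots,m_q)$, then by Lemma (3) and Theorem (14)(a), $\sum_jm_j^2$ isolated learners solve every classification problem that $(n)$ solves. Theorem (14)(b) gives $\sum_jm_j^2\ge n^2$.

Conversely, if $\sum_jm_j^2\ge n^2$, squares of sides $2m_j$ cover the grid by Lemma (25). By Lemma (24), a coalition of size $10m_j$ solves the worlds in the $j$th square. ■

(26) *Remark:* The factor 10 cannot be replaced by 1, because $(n)\not\preceq(n-1,n-1)$, although $2(n-1)^2\ge n^2$ for $n\ge4$. To see this, colour $D(n,M)$ with two colours and take $H$ as in Section 4.2. Let $k_0$ be largest such that all shapes $(-,k_0,j)$ have one colour, say blue. Start from $A_n=H$. For $k>k_0$, choose a blue point $(A_k^-,i)$ and put $A_{k-1}=A_k-\{i\}$. These points, together with all the points over $A_{k_0}^-$, form a blue chain with $n$ labels.

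## 6 Leaders and Conversations

The group in Theorem (8) follows a leader, as the groups of [AM01] do, and it never stops talking. We now measure what is lost without each feature.

### 6.1 Leadership

(27) THEOREM: A network with $n\ge1$ places solves every classification problem that $n$ communicating agents solve iff it has a leader.

Informally, with exactly $n$ agents the group cannot afford to have two of them settle on the same answer. Agents with no common ancestor can be made to do so.

*Proof:* One direction is Theorem (8). A network without a leader has two strongly connected components with no incoming edges. So it has places $u,u'$ with no common ancestor. Suppose that a group on it solves the problem of $D(n,M)$, for large $M$. We use only negative nodes and omit the sign.

Let $E=\{i_1>\dots>i_n\}\subseteq[M]$. Climb the chain $x_k=(\{i_1,\dots,i_k\},i_k)$. By Lemma (6) there are successively extending positions $p_k$ in $\mathcal S_{x_k}$ such that $p_k$ locks some agent on $\theta_{i_k}$. These $n$ agents are distinct, so they exhaust the group. Colour $E$ by the pair of stages assigned to $u$ and $u'$. Ramsey's theorem gives $\{h_1<\dots<h_{2n-1}\}$ on whose $n$-subsets this pair has a constant value $(k,k')$.

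Put $z=h_n$ and $B=\{h_n,\dots,h_{2n-1}\}$. For $E=\{h_k,\dots,h_{k+n-1}\}$ we have $i_k=z$ and $x_k\le(B,z)$. Hence some position $p$ in $\mathcal S_{(B,z)}$ locks $u$ on $\theta_z$. Likewise some position $p'$ there locks $u'$ on $\theta_z$.

Pad both to the same length. Form the position that agrees with $p'$ at the ancestors of $u'$ and with $p$ elsewhere. An agent's guesses depend only on the data at its ancestors, so this position locks both $u$ and $u'$ on $\theta_z$. Now climb through the points $(B,i)$ with $i>z$. This locks $n-1$ further agents on other answers, making $n+1$ agents in all, a contradiction. ■

### 6.2 Finite Conversation

A group has **finite conversation** on $\mathbf K$ if, on every family of environments for a member of $\mathbf K$, all but finitely many messages are blank. No bound on their number is imposed.

(28) THEOREM: Let $n\ge1$. Every classification problem solved by $n$ communicating agents is solved by $(n-1)^2+1$ communicating agents with finite conversation. For some such problem no smaller number suffices.

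*Proof:* Take a ladder of height $n$. One agent searches among the conditions $\varphi_{\{\theta\}}$ and guesses the result. It announces each new result by the literal $v_k\doteq v_k$, where $k$ is its Gödel number. The search stabilizes, so the announcements stop.

For each $\theta$, consider the worlds that satisfy $\varphi_{\{\theta\}}$ and have an answer other than $\theta$. The conditions $\varphi_{F\cup\{\theta\}}$, for $F\subseteq\pi-\{\theta\}$, form a ladder of height $n-1$ for them. So $(n-1)^2$ isolated learners solve them. The remaining agents run these learners for the last $\theta$ announced.

For the lower bound let $n\ge2$. Take $X=D(n-1,M)$ with $M$ large, and add a least point $x_0$ with a new label. The result has label height at most $n$. Suppose that $m$ agents solve its problem with finite conversation. By two uses of (6)(c), some position $p$ in $\mathcal S_{x_0}$ locks the test "all messages of the last round are blank", and also locks an agent $u_0$ on the answer of $x_0$. It has these properties in every $\mathcal S_x$.

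On continuations of $p$ the messages are fixed. So each agent $u$ behaves there as a learner $\Psi_u$ that does not depend on $x$. Let $p^u$ be the coordinate of $p$ at $u$. For each $x\in X$ there is $u(x)\ne u_0$ such that $\Psi_{u(x)}$ succeeds on every continuation of $p^{u(x)}$ in $\mathcal S_x$. Otherwise, failing continuations could be combined to defeat the group.

Suppose that $x\le y$ and $u(x)=u(y)=u$. Some extension of $p^u$ locks $\Psi_u$ on the answer of $x$ in $\mathcal S_x$, hence also in $\mathcal S_y$. So $x$ and $y$ have the same label. Thus $X$ is covered by $m-1$ sets of label height at most $1$, and Section 4.2 gives $m-1\ge(n-1)^2$. ■

## 7 Several True Answers

For general contexts, communication can still be traded for finitely many learners if the number of true answers is bounded. Without a bound this can fail.

(29) THEOREM: Let $n,t\ge1$.

- (a) If each world satisfies at most $t$ answers and $n$ communicating agents solve the problem, then $n^2\binom{n+t}{t}$ isolated learners solve it.
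- (b) Some elementary problem with at most $t$ true answers per world is solved by two communicating agents but not by $t$ isolated learners.
- (c) Some problem is solved by two communicating agents and by no finite number of isolated learners.

*Proof of (a):* Take a ladder of height $n$. Given $\mathcal S$, let $k$ be the largest size of a set $F$ with $\mathcal S\models\varphi_F$. By (7)(c), $k\ge1$ and every such $F$ of size $k$ contains a true answer. Regarding answers as numbers, put
$$Q_F(x_1,\dots,x_t)=\prod_{i\in[t]}\ \prod_{\theta\in F}(x_i-\theta).$$
Let $V$ be the rational span of the $Q_F$ with $|F|=k$ and $\mathcal S\models\varphi_F$. These polynomials are symmetric and have degree at most $k$ in each variable. So $d=\dim V$ lies between $1$ and $\binom{k+t}{t}$.

List the true answers as a $t$-tuple, repeating some if necessary. Then $Q_F$ vanishes at this tuple iff $F$ contains a true answer. In particular, every member of $V$ vanishes there. Let $F^*$ be the first $k$-subset of $\pi$, in a fixed enumeration, with $Q_{F^*}\in V$. It contains a true answer, say as its $j$th member.

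The learner for $(k,d,j)$ searches for $d$ sets of size $k$ whose conditions hold and whose polynomials are linearly independent. From their span it obtains $F^*$, and it guesses the $j$th member. It solves every world with these three parameters. There are at most $n^2\binom{n+t}{t}$ triples. ■

*Proof of (b):* Let $X$ consist of the triples $(J,f,k)$ with $\emptyset\ne J\subseteq[t]$, $f:[t]\to\{0,1\}$ and $0\le k\le2t^22^t+1$. Put $(J,f,k)<(J',f',k')$ iff $J\subseteq J'$ and $k<k'$. Use the worlds $\mathcal S_x$ of Definition (12).

For $j\in[t]$ and $\varepsilon\in\{0,1\}$, let the answer $\theta_{j,\varepsilon}$ be the disjunction of the $\delta_{(J,f,k)}$ with $j\in J$ and $f(j)=\varepsilon$. We say that it **concerns** $j$.

Two agents solve this problem. One searches for a true $\chi_y$ and announces the least $j$ in the first coordinate of $y$. They guess $\theta_{j,0}$ and $\theta_{j,1}$.

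Suppose that $t$ isolated learners solve it. Let $O_u(x)$ be the set of answers on which some position in $\mathcal S_x$ locks learner $u$. It increases with $x$. If $u$ solves $\mathcal S_x$, then $O_u(x)$ is nonempty and contains only true answers.

For each $u$ and $J$, the set $\bigcup_fO_u(J,f,k)$ increases with $k$ and has at most $2t$ members. So there is a $k$ such that none of these sets changes from $k$ to $k+1$. Call their values $O_u(J)$. Then $O_u(J,f,k+1)=O_u(J)$ for every $f$, and $O_u(J)$ increases with $J$.

Call $u$ **useful** for $J$ if $O_u(J)$ is nonempty and concerns only members of $J$. We show by induction on $|J|$ that more than $|J|$ learners are useful for some nonempty subset of $J$. For $J=[t]$ this is a contradiction.

For $u$ useful for $J$, let $C(u)$ be the set of numbers that $O_u(J)$ concerns. Suppose that these sets had distinct representatives. We could then choose $f$ falsifying a member of $O_u(J)$ for each useful $u$, and no learner would solve $\mathcal S_{(J,f,k+1)}$. So by Hall's theorem there is a set $B$ of useful learners such that $C=\bigcup_{u\in B}C(u)$ satisfies $0<|C|<|B|$.

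By monotonicity, no member of $B$ is useful for a subset of $J-C$. If $J=C$, then $B$ already has more than $|J|$ members. Otherwise add to $B$ the learners that the induction hypothesis gives for $J-C$. ■

*Proof of (c):* Apply the same construction to the disjoint union of the orders in (b), with separate answers for each $t$. The vocabulary is countable, and each $\delta_x$ is still a finite sentence. The same two-agent strategy succeeds. The argument for (b), applied to the $t$th component, rules out $t$ learners. ■

## 8 Final Notes

Worlds, contexts, messages made of literals, and the use of a leader come from [AM01], which builds on [MO98]. Our criterion of success differs from their $\mathbf{Gr}^\pi$. It is the team criterion of Smith [Smi82], applied to separate environments.

Locking goes back to [BB75]. For one learner, Lemmas (4) and (6) are standard in first-order inquiry; see [OSW91, MO98]. Our conditions are the infinitary $\Sigma_2$ sentences of [BFS20], where structures built from dense orders with and without a least point also appear. The proof of (11) is the usual compactness argument behind the Chang–Łoś–Suszko theorem.

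The closest learning-theoretic results are those of Pitt [Pit89] and of Charikar, Pabbaraju and Tewari [CPT25]. The latter characterize list identification of countable language classes by nested tell-tales, and they note that lists correspond to communicating teams. Ladders play the same role here, and Proposition (18) is the analogue of their decomposition theorem. Proposition (9) follows Pitt's idea. Theorem (14) shows that the linear decomposition fails for first-order classification, and gives its exact replacement. Differences between teams and probability are known for computable language learners [JS96]. Our lower bounds make no use of computability.

In a labelled order, join two points if they are comparable and have different labels. The resulting graph is a union of two comparability graphs, and (15) adapts the two-coordinate argument familiar from the Erdős–Szekeres theorem [ES35]. Unions of two comparability graphs with clique number $n$ can have chromatic number $\binom{n+1}{2}$ [PT20], and indeed $n^2$ [CCC+26]. Theorem (14)(b) needs the two graphs to arise from a single order and a labelling, which is what Definition (16) supplies.

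Several other combinatorial ideas are borrowed. Lemma (20) is a representative-family argument in the sense of [Mon85]. The use of Ramsey's theorem to decide colouring problems on symmetric infinite structures appears in [KKOT15]. The five-box cover in Lemma (24) belongs to the line of [AFK85, BL87]. Lemma (25) is a weak form of a theorem in [MM67]. The dimension argument for (29)(a) follows the algebraic approach to set pairs of [Lov77].

We leave three questions open. Is there an exact closed formula for $\preceq$? What replaces the sum of squares for general directed networks without a leader? And what is the true order of growth of the bound in (29)(a)?
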